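# INFINITE-DIMENSIONAL CHEBYSHEV SUBSPACES AND BEST RESTRICTED RANGE APPROXIMATION IN COMPLEX $C(Q)$ FOR EVERY INFINITE COMPACT METRIC SPACE $Q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorems of Mairhuber type rule out Chebyshev subspaces of finite dimension greater than one on domains such as the sphere and the cube. We show that, for complex scalars, this obstruction disappears in infinite dimensions: for every infinite compact metric space $Q$, the complex space $C(Q)$ contains a Chebyshev subspace of infinite dimension and infinite codimension. The same subspace gives a unique best restricted range approximation whenever the problem is feasible, the ranges are smooth strictly convex bodies varying continuously, and the approximated function takes its values in them. If $Q$ is the closure of a nonempty bounded open set in $\mathbb R^N$, these properties persist after any finite-dimensional space of polynomials is added. The unit balls of our subspaces are equicontinuous away from one point. For real scalars and a locally connected continuum $Q$, we prove that no infinite-dimensional subspace of this kind is Chebyshev.

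**Key words.** Chebyshev subspace, Mairhuber's theorem, best restricted range approximation, infinite system of constraints, annihilating measure

**AMS subject classifications.** Primary, 41A52; Secondary, 41A29, 41A65

## 1. Introduction.

Let $Q$ be a compact metric space and let $C(Q)$ be the space of complex-valued continuous functions on $Q$ with the uniform norm. Given a closed subspace $\mathcal P$ and closed convex sets $\Omega_t\subseteq\mathbb C$, put
$$\mathcal P_\Omega=\{p\in\mathcal P:\ p(t)\in\Omega_t\ \text{ for all } t\in Q\}.$$
A best restricted range approximation to $f\in C(Q)$ is an element of $\mathcal P_\Omega$ attaining
$$d:=\inf_{p\in\mathcal P_\Omega}\|f-p\|. \tag{1.1}$$
The subspace $\mathcal P$ is called *Chebyshev* if, when $\Omega_t\equiv\mathbb C$, every $f$ has exactly one best approximation.

For finite-dimensional $\mathcal P$, problem (1.1) was studied by Smirnov and Smirnov [10, 11], first for disks and then for smooth strictly convex ranges. Li and Ng [5] treated it as an infinite convex system. Using the basic constraint qualification, they characterized its solutions by multipliers carried by at most $2\dim\mathcal P+1$ points.

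That characterization is valid on every $Q$, but uniqueness is not. A finite-dimensional subspace is Chebyshev exactly when it satisfies the Haar condition (see [9]), and a Haar space of dimension at least two restricts the topology of $Q$. For real scalars this is Mairhuber's theorem [6]. For complex scalars, a locally connected $Q$ carrying such a space must embed in the plane; see Schoenberg and Yang [8] and Henderson and Ummel [4]. Chebyshev subspaces defined by finitely many linear constraints were studied by Phelps [7] and, in the complex case, by Vlasov [13].

Much less is known when both the dimension and the number of constraints are infinite; see [2, 9, 12] for general results on existence and uniqueness. The disk algebra illustrates the difficulty: its best approximations are unique but need not exist [3, Chapter IV]. We know of no published example of a Chebyshev subspace of infinite dimension and codimension in a separable $C(Q)$. This leads to the following question: On which compact spaces does an infinite system of linear constraints of this kind give existence and uniqueness in (1.1)?

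We prove that, for complex scalars, every infinite compact metric space does. The subspace is constructed in section 3. The main result, Theorem 4.1, gives existence and uniqueness for feasible problems with continuous, smooth, strictly convex ranges containing the values of $f$. Corollary 4.1 is the resulting counterpart of Mairhuber's theorem: for separable subspaces of infinite dimension and codimension, the only requirement on $Q$ is that it be infinite and metrizable. Corollary 4.2 restores uniqueness to multivariate polynomial approximation of every degree by adding one fixed subspace.

The proof exploits the failure of the finite multiplier rule of [5]. Every nonzero measure annihilating our subspace has mass arbitrarily near a fixed point $t_\infty$. If the measure certifies a best approximation, its argument near $t_\infty$ is confined to a sector. One complex coefficient can then be made to require two points of contact. The infinitely many surplus contacts determine the whole approximant, so no Haar condition is needed.

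Section 5 shows that complex scalars are essential to this construction. On a locally connected continuum, no infinite-dimensional real subspace whose unit ball is equicontinuous off a finite set is Chebyshev. We do not settle the problem for real $C[0,1]$ without that equicontinuity assumption.

We close this section with some notation. The metric of $Q$ is $\rho$, and $D(z,r)$ is the closed disk with center $z$ and radius $r$. A measure is a finite Borel measure, complex unless stated otherwise. We write $d\mu=\varphi\,d|\mu|$ with $|\varphi|=1$, and $\mu\perp\mathcal P$ means that $\int p\,d\mu=0$ for all $p\in\mathcal P$.

## 2. Preliminaries.

A closed convex set $\Omega\subseteq\mathbb C$ with nonempty interior is *strictly convex* if the open segment between any two distinct points of $\Omega$ lies in $\operatorname{int}\Omega$. It is *smooth* if each boundary point has only one supporting line. The plane itself has both properties. We use the following conditions.

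(R1) Each $\Omega_t$ is closed, has nonempty interior, and is strictly convex and smooth.

(R2) The map $t\mapsto\Omega_t$ is lower semicontinuous.

(R3) The set $\{(t,z): z\in\Omega_t\}$ is closed.

We call $f\in C(Q)$ *admissible* if $f(t)\in\Omega_t$ for all $t$.

The first lemma is a standard necessary condition (cf. [2, 9]). It holds for real or complex scalars and any compact Hausdorff $Q$.

LEMMA 2.1. *Let $\mathcal P$ be Chebyshev, and let $\mu\perp\mathcal P$ be a nonzero regular measure that attains its norm as a functional. Then no nonzero $p\in\mathcal P$ vanishes on $\operatorname{supp}\mu$. In particular, if $\dim\mathcal P=\infty$, no nonzero finitely supported measure annihilates $\mathcal P$.*

*Proof.* Normalize so that $\|\mu\|=\|s\|=\int s\,d\mu=1$. Suppose that $p\in\mathcal P$ vanishes on $\operatorname{supp}\mu$ and $\|p\|\le1$. For $f=(1-|p|)s$ we have $\int f\,d\mu=1$, $\|f\|\le1$, and $\|f-p\|\le1$. Thus $0$ and $p$ are both best approximations, and $p=0$. The last assertion follows because finitely supported measures attain their norms. □

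Assume (R1) and (R2). Let $\mathcal P_\Omega\ne\emptyset$, let $f$ be admissible, and suppose that $d>0$ in (1.1). Put
$$A_t=\Omega_t\cap D(f(t),d). \tag{2.1}$$
Each $A_t$ is compact and strictly convex, with nonempty interior. Moreover,
$$\{(t,z):\ z\in\operatorname{int}A_t\}\ \text{ is open in } Q\times\mathbb C. \tag{2.2}$$
Indeed, an interior point of $\Omega_t$ is interior to a triangle with vertices in $\Omega_t$, and (R2) applies to the three vertices. It follows from (2.2) that $t\mapsto A_t$ is lower semicontinuous.

LEMMA 2.2. *There is a nonzero measure $\mu\perp\mathcal P$ with the following property. Suppose that $\mu(\{t_\infty\})=0$ for some $t_\infty\in Q$. Let $y$ be continuous on $Q\setminus\{t_\infty\}$, with $y(t)\in A_t$ there and $\int y\,d\mu=0$. Then, for $|\mu|$-almost every $t$,*
$$\operatorname{Re}\varphi(t)(z-y(t))\le0\quad\text{for all } z\in A_t. \tag{2.3}$$

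*Proof.* Let $W$ be the set of $g\in C(Q)$ with $g(t)\in\operatorname{int}A_t$ for all $t$. By (2.2), this convex set is open, and a partition of unity shows that it is nonempty. It misses $\mathcal P$ by the definition of $d$. Separation gives a nonzero $\mu\perp\mathcal P$ such that
$$\operatorname{Re}\int g\,d\mu\le0 \tag{2.4}$$
for $g\in W$. Taking convex combinations with a member of $W$, we obtain (2.4) for all continuous selections $g$ of $\{A_t\}$.

Inequality (2.4) also holds for selections that are continuous only on $Q\setminus\{t_\infty\}$. To see this, apply it to $(1-\zeta)g+\zeta f$, where $\zeta:Q\to[0,1]$ is continuous and equals $1$ near $t_\infty$, and shrink the support of $\zeta$ to $t_\infty$.

Fix $z\in\mathbb Q+i\mathbb Q$ and let $O_z=\{t:z\in\operatorname{int}A_t\}$. If $\chi:Q\to[0,1]$ is continuous and vanishes off the open set $O_z$, then (2.4) applies to $y+\chi(z-y)$. Hence
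$$\int\chi\operatorname{Re}\big(\varphi\,(z-y)\big)\,d|\mu|\le0 .$$
Thus $\operatorname{Re}\varphi(z-y)\le0$ almost everywhere on $O_z$. There are countably many such $z$, and those in $\operatorname{int}A_t$ are dense in $A_t$. This proves (2.3). □

## 3. Construction of the subspace.

Throughout sections 3 and 4, $Q$ is infinite and $t_\infty$ is a nonisolated point of $Q$. We write $Q_0=Q\setminus\{t_\infty\}$ and $|t|=\rho(t,t_\infty)$. We also fix a linear subspace $\mathcal A\subseteq C(Q)$ satisfying one of the following conditions.

(A1) $\mathcal A=\{0\}$.

(A2) $Q$ has no isolated points, $\mathcal A$ is the linear span of a sequence $(g_m)$, and no nonzero member of $\mathcal A$ vanishes on a neighborhood of $t_\infty$.

LEMMA 3.1. *There exist radii $r_1>r_1'>r_2>r_2'>\cdots\to0$, numbers $0<\eta_n\le2^{-n^2}$, points $t_n$, and closed balls $B_{n,j}^{\pm}$ with centers $t_{n,j}^{\pm}$ $(j=1,2)$ such that*

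(i) *$\{t_n\}$ and the four balls $B^\pm_{n,j}$ are pairwise disjoint subsets of the shell $\{r_n'<|t|<r_n\}$;*

(ii) *for each $g\in\mathcal A$, $\ \sup_{B_n}|g-g(t_n)|=O(\eta_n)$, where $B_n$ is the union of the four balls;*

(iii) *if $g\in\mathcal A$ and $g(t_n)=O(\eta_n)$, then $g=0$.*

*Proof.* Under (A1), take points whose distances from $t_\infty$ decrease strictly to zero, and group them in fives. Choose radii separating the groups, take the balls small, and let $\eta_n=2^{-n^2}$.

Under (A2), let $E_m=\operatorname{span}\{g_1,\dots,g_m\}$. We choose the points $t_n$, with $0<|t_{n+1}|<|t_n|/2$, in consecutive nonempty finite blocks $n\in I_m$. As long as a nonzero $g\in E_m$ vanishes at all points of the $m$th block, we append a point closer to $t_\infty$ at which $g\neq0$. This is possible by (A2), and the process stops after at most $m$ steps. Hence, for some $c_m>0$,
$$\max_{n\in I_m}|g(t_n)|\ge c_m\|g\|\quad\text{for all } g\in E_m.$$
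With $\eta_n=\min\{2^{-n^2},c_m/m\}$ for $n\in I_m$, we obtain (iii).

Now choose the radii so that $r_n'<|t_n|<r_n$. Since $t_n$ is not isolated, the four balls can be placed so close to $t_n$ that (i) holds and $|g_m-g_m(t_n)|\le\eta_n$ on $B_n$ for $m\le n$. This gives (ii). □

We next fix three families of continuous functions on $Q$.

First, let $H_n$ be the piecewise linear function of $|t|$ that equals $1$ for $r_n'\le|t|\le r_n$, vanishes for $|t|\le r_{n+1}$ and for $|t|\ge r_{n-1}'$, and is affine on the two remaining intervals. For $n=1$ we take $H_1=1$ whenever $|t|\ge r_1'$. Then $\sum_nH_n=1$ on $Q_0$.

Second, let $\beta_{n,j}^\pm:Q\to[0,1]$ equal $1$ at $t_{n,j}^\pm$ and vanish off $B_{n,j}^\pm$. Put
$$V_{n,j}=\Big(\frac1n+i\Big)\beta_{n,j}^++\Big(\frac1n-i\Big)\beta_{n,j}^-.$$

Third, we define functions $\psi_l$. Let $\psi_{2n-1}:Q\to[0,2^{-n}]$ equal $2^{-n}$ on $B_{n,2}^\pm$, and vanish on $B_{n,1}^\pm$ and outside the $n$th shell. Let the functions $\psi_{2l}$ each vanish near $t_\infty$ and together span a dense subspace of $\{g\in C(Q):g(t_\infty)=0\}$. Each $\psi_{2l}$ vanishes on all but finitely many $B_n$. After multiplying it by a positive constant, we may therefore assume that
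$$\|\psi_{2l}\|\le2^{-l}\quad\text{and}\quad|\psi_{2l}|\le2^{-l}\eta_n\ \text{ on } B_n\ \text{ for all } n. \tag{3.1}$$

Let $U$ be the space of bounded complex sequences $u=(b_n,a_{n,1},a_{n,2})_{n\ge1}$ with the supremum norm. Let $U_c$ consist of those $u$ for which $b_n$ converges and $a_{n,j}\to0$. For $u\in U$, define
$$G_u(z)=\sum_{n\ge1}z^{3n}\Big(b_n+\frac{z\,a_{n,1}+z^2a_{n,2}}{n}\Big),\qquad|z|<1, \tag{3.2}$$
$$Su=\sum_{n\ge1}\big(b_nH_n+a_{n,1}V_{n,1}+a_{n,2}V_{n,2}\big),\qquad Tu=\sum_{l\ge1}G_u(4^{-l})\,\psi_l, \tag{3.3}$$
and put $J=S+T$.

The sum $Su$ is locally finite on $Q_0$, and
$$Su(t_n)=b_n,\qquad Su(t_{n,j}^\pm)=b_n+\Big(\frac1n\pm i\Big)a_{n,j}. \tag{3.4}$$
Hence $\|u\|\le\sup_{Q_0}|Su|\le3\|u\|$, and $Su$ has a limit at $t_\infty$ if and only if $u\in U_c$.

Since $|G_u(4^{-l})|\le\|u\|/48$ and $\sum_l\|\psi_l\|\le2$, the operator $T:U\to C(Q)$ is compact, $\|T\|\le1/24$, and $Tu(t_\infty)=0$. Also,
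$$u_k\to u\ \text{ boundedly and coordinatewise}\ \Longrightarrow\ Ju_k\to Ju\ \text{ boundedly and pointwise on } Q_0. \tag{3.5}$$
Extending functions continuously to $t_\infty$, we define
$$\mathcal P_0=J(U_c)\subseteq C(Q). \tag{3.6}$$

LEMMA 3.2. *The subspace $\mathcal P_0$ is closed, isomorphic to $c_0$, and of infinite codimension. Its unit ball is equicontinuous at every point of $Q_0$.*

*Proof.* The estimates above show that $J$ is an isomorphic embedding of $U_c$, which is isomorphic to $c_0$. By (3.4), the five values of $Su$ at $t_n$ and $t_{n,j}^\pm$ depend on only three coefficients. Hence $S(U_c)$ has infinite codimension, and $S:U_c\to C(Q)$ is not a Fredholm operator. Neither, then, is its compact perturbation $J$, so $\mathcal P_0$ has infinite codimension. Equicontinuity follows from the local finiteness of $Su$ and the compactness of $T$. □

LEMMA 3.3. *Let $\mu\perp\mathcal P_0$ be nonzero. Then $\mu(\{t_\infty\})=0$, and $\int Ju\,d\mu=0$ for all $u\in U$. Moreover, there exist $q\in(0,1/4]$ and $c\in\mathbb C\setminus\{0\}$ such that, as $n\to\infty$,*
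$$\int H_n\,d\mu=c\,q^{3n}(1+o(1)),\qquad\int V_{n,j}\,d\mu=\frac{c\,q^{3n+j}}{n}(1+o(1)). \tag{3.7}$$

*Proof.* If $u$ has finite support, then $Ju\in\mathcal P_0$ and $Ju(t_\infty)=0$. Truncating and using (3.5), we obtain $\int_{Q_0}Ju\,d\mu=0$ for every $u\in U$. The choice $b_n\equiv1$, $a_{n,j}\equiv0$ gives a member of $\mathcal P_0$ with value $1$ at $t_\infty$. Therefore $\mu(\{t_\infty\})=0$.

It follows that the numbers $m_l=\int\psi_l\,d\mu$ do not all vanish. Let $l_0$ be the first index with $m_{l_0}\ne0$, and put $q=4^{-l_0}$ and $c=-m_{l_0}$. Then
$$\theta_k:=-\sum_{l}4^{-lk}m_l=c\,q^k+O\big((q/4)^k\big).$$
Taking for $u$ a coordinate vector gives $\int H_n\,d\mu=\theta_{3n}$ and $\int V_{n,j}\,d\mu=\theta_{3n+j}/n$. This proves (3.7). □

## 4. Best restricted range approximation in $C(Q)$.

Let $E\subseteq\mathcal A$ be a finite-dimensional subspace, and put $\mathcal P=\mathcal P_0+E$. This is a closed subspace of infinite codimension.

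In the next two lemmas we assume that (R1) and (R2) hold, $\mathcal P_\Omega\neq\emptyset$, $f$ is admissible, and $d>0$. We use the sets $A_t$ of (2.1) and the measure $\mu$ of Lemma 2.2. By Lemma 3.3, property (2.3) holds for every $y\in E+J(U)$ with $y(t)\in A_t$ on $Q_0$.

LEMMA 4.1. *If* (R3) *also holds, then $f$ has a best restricted range approximation from $\mathcal P$.*

*Proof.* A minimizing sequence in $\mathcal P_\Omega$ is bounded. By the open mapping theorem, its terms can be represented by bounded coefficients in $E\times U_c$. Passing to a subsequence and using (3.5), we obtain $g\in E$ and $u=(b_n,a_{n,1},a_{n,2})\in U$ such that
$$y=g+Ju\quad\text{satisfies}\quad y(t)\in A_t\ \text{ for all } t\in Q_0 .$$
We must show that $u\in U_c$. The argument has three steps.

Put $R=g+Tu\in C(Q)$ and $A=A_{t_\infty}-R(t_\infty)$. By lower semicontinuity and (R3), $A_t-R(t)\to A$ in the Hausdorff metric as $t\to t_\infty$. Hence there are $\varepsilon_n\downarrow0$ such that
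$$\operatorname{dist}(Su(t),A)\le\varepsilon_n\quad\text{whenever } 0<|t|\le r_{n-1}. \tag{4.1}$$
By (2.3), we may also assume that, for $|\mu|$-almost every such $t$,
$$\operatorname{Re}\varphi(t)(z-Su(t))\le\varepsilon_n\quad\text{for all } z\in A. \tag{4.2}$$

*Step* 1. For $n\ge2$ and $z\in A$, put
$$\chi_n=\sum_{k\ge n}H_k,\qquad S_{n,z}=\sum_{k\ge n}\big((b_k-z)H_k+a_{k,1}V_{k,1}+a_{k,2}V_{k,2}\big).$$
On $D_n=\{r_n<|t|<r_{n-1}'\}$ we have $Su=(1-\chi_n)b_{n-1}+\chi_nb_n$. Consequently,
$$\chi_n(Su-z)-S_{n,z}=\begin{cases}\chi_n(1-\chi_n)(b_{n-1}-b_n)&\text{on } D_n,\\0&\text{on } Q_0\setminus D_n.\end{cases} \tag{4.3}$$
Let $\delta_n$ be the $|\mu|$-essential supremum of the modulus of (4.3). We claim that $\delta_n\to0$.

Otherwise, along a subsequence there are points $s_n\in D_n$ satisfying (4.2) for which
$$\chi_n(s_n)\to\tau\in(0,1),\qquad b_{n-1}\to b',\qquad b_n\to b''\ne b',\qquad\varphi(s_n)\to\varphi_0.$$
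By (3.4) and (4.1), both $b'$ and $b''$ belong to $A$. By (4.2), the point $(1-\tau)b'+\tau b''$ maximizes $\operatorname{Re}(\varphi_0z)$ over $A$. This contradicts strict convexity.

*Step* 2. Let $M_n=|\mu|(\{|t|\le r_n\})$. We show that
$$M_n=O(q^{3n}). \tag{4.4}$$
Choose a disk $D(z_0,2\sigma)\subseteq A$ with $\sigma>0$. For large $n$, inequality (4.2) with $z=z_0+2\sigma\overline{\varphi(t)}$ gives $\operatorname{Re}\varphi(Su-z_0)\ge\sigma$ almost everywhere on $\{\chi_n>0\}$. By (4.3) and (3.7), for some constant $K$,
$$\sigma M_n\le\operatorname{Re}\int\chi_n(Su-z_0)\,d\mu\le\Big|\int S_{n,z_0}\,d\mu\Big|+\delta_nM_{n-1}\le Kq^{3n}+\delta_nM_{n-1}.$$
Thus $x_n=M_nq^{-3n}$ satisfies $x_n\le K/\sigma+x_{n-1}/2$ for large $n$, and (4.4) follows.

*Step* 3. Let $w$ be the unique maximizer of $\operatorname{Re}(cz)$ over $A$. By (4.2)–(4.4),
$$\operatorname{Re}\int S_{n,w}\,d\mu\ge-(\varepsilon_n+\delta_n)M_{n-1}=-o(q^{3n}).$$
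In view of (3.7), this says that
$$\sum_{k\ge n}q^{3k}\operatorname{Re}c(\ell_k-w)\ge-o(q^{3n}),\qquad\text{where }\ \ell_k=b_k+\frac{q\,a_{k,1}+q^2a_{k,2}}{k}. \tag{4.5}$$
By (3.4),
$$\ell_k=(1-q-q^2)\,Su(t_k)+\sum_{j=1}^2\frac{q^j}{2}\big(Su(t_{k,j}^+)+Su(t_{k,j}^-)\big).$$
This is a convex combination of five values of $Su$, with positive weights independent of $k$. By (4.1), each of these values $z$ satisfies $\operatorname{Re}c(z-w)\le|c|\varepsilon_k$.

Applying this bound to the terms $k>n$ of (4.5) gives $\liminf_n\operatorname{Re}c(\ell_n-w)\ge0$. Hence $\operatorname{Re}c(z-w)\to0$ along each of the five sequences of values. Their cluster points lie in $A$, so all five sequences converge to $w$.

By (3.4), $b_n\to w$ and $a_{n,j}\to0$. Thus $y\in\mathcal P$ and $y(t_\infty)=R(t_\infty)+w\in A_{t_\infty}$. So $y$ is a best restricted range approximation. □

LEMMA 4.2. *The function $f$ has at most one best restricted range approximation from $\mathcal P$.*

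*Proof.* Let $y$ and $y'$ be two of them, and write $y-y'=g+Jv$ with $g\in E$ and $v=(b_n,a_{n,1},a_{n,2})\in U_c$. Both functions satisfy (2.3), and each $A_t$ is strictly convex. Therefore
$$g+Jv=0\quad|\mu|\text{-almost everywhere}. \tag{4.22}$$

We first confine the argument of $\mu$ near $t_\infty$ to an acute sector. Put $z_*=y(t_\infty)$ and
$$N=\{\xi\in\mathbb C:\ \operatorname{Re}\xi(z-z_*)\le0\ \text{ for all } z\in A_{t_\infty}\}.$$
The complex conjugate of $N$ is the normal cone of $A_{t_\infty}$ at $z_*$. Since the interiors of $\Omega_{t_\infty}$ and $D(f(t_\infty),d)$ meet, this cone is the sum of the normal cones of those two sets. Each summand is a ray or $\{0\}$.

Suppose that both are rays, and let $\nu$ be the outer normal of $\Omega_{t_\infty}$ at $z_*$. Then $z_*\ne f(t_\infty)$, and admissibility and strict convexity give $\operatorname{Re}\bar\nu(z_*-f(t_\infty))>0$. The two rays therefore form an acute angle. In every case there is a closed convex sector $N'$ with vertex $0$ and angle less than $\pi/2$ whose interior contains $N\setminus\{0\}$.

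Consider points tending to $t_\infty$ at which (2.3) holds. By the continuity of $y$ and the lower semicontinuity of $A_t$, every cluster value of $\varphi$ along such points belongs to $N$. Hence $\varphi\in N'$ almost everywhere near $t_\infty$. For large $n$, the integrals $\int H_n\,d\mu$ and $\int\beta_{n,j}^\pm\,d\mu$ thus lie in $N'$. The first relation in (3.7) gives $c\in N'$.

Next we show that all four balls carry mass. If $\int\beta_{n,j}^-\,d\mu=0$ for infinitely many $n$, then for those $n$ the second relation in (3.7) reads
$$\Big(\frac1n+i\Big)\int\beta_{n,j}^+\,d\mu=\frac{c\,q^{3n+j}}{n}(1+o(1)).$$
Normalizing and passing to the limit gives $-ic\in N'$. This is impossible, because $c\in N'$ and the angle of $N'$ is less than $\pi/2$. In the same way, $\int\beta_{n,j}^+\,d\mu=0$ for infinitely many $n$ would give $ic\in N'$.

Since $g+Jv$ vanishes $|\mu|$-almost everywhere, for all large $n$ and $j=1,2$ there are points $s_{n,j}^\pm$ with
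$$\beta_{n,j}^\pm(s_{n,j}^\pm)>0,\qquad(g+Jv)(s_{n,j}^\pm)=0. \tag{4.6}$$

It remains to show that these zeros force $g=0$ and $v=0$. Put
$$\lambda_{n,1}=g(t_n)+b_n,\qquad\lambda_{n,2}=\lambda_{n,1}+2^{-n}G_v(4^{1-2n}).$$
By (3.1), (3.3), and Lemma 3.1(ii), uniformly on $B_{n,j}^\pm$ we have
$$g+Jv=\lambda_{n,j}+\Big(\frac1n\pm i\Big)a_{n,j}\beta_{n,j}^\pm+O(\eta_n).$$
By (4.6), the two numbers $w^\pm=-(\frac1n\pm i)\,a_{n,j}\,\beta_{n,j}^\pm(s_{n,j}^\pm)$ both equal $\lambda_{n,j}+O(\eta_n)$. Since $\operatorname{Re}(\frac1n+i)^2\le0$, we have $\operatorname{Re}(w^+\overline{w^-})\le0$. Hence $|w^+|\le|w^+-w^-|=O(\eta_n)$, and so
$$\lambda_{n,j}=O(\eta_n),\qquad j=1,2. \tag{4.7}$$
Subtracting the two relations in (4.7), we obtain
$$G_v(4^{1-2n})=O(2^{\,n-n^2}).$$
The right-hand side decays faster than every power of $4^{1-2n}$. Thus the analytic function $G_v$ vanishes identically, and $v=0$ by (3.2). Now (4.7) gives $g(t_n)=O(\eta_n)$, so $g=0$ by Lemma 3.1(iii). Therefore $y=y'$. □

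We can now state the main theorem.

THEOREM 4.1. *Let $Q$ be an infinite compact metric space, let $t_\infty$ be a nonisolated point, and let $\mathcal A$ satisfy* (A1) *or* (A2). *There is a closed subspace $\mathcal P_0$ of the complex space $C(Q)$, isomorphic to $c_0$, such that the following hold for $\mathcal P=\mathcal P_0+E$ whenever $E\subseteq\mathcal A$ is a finite-dimensional subspace:*

(i) *$\mathcal P$ is a Chebyshev subspace of infinite dimension and infinite codimension;*

(ii) *if $\{\Omega_t\}$ satisfies* (R1) *and* (R2), *every admissible $f$ has at most one best restricted range approximation from $\mathcal P$;*

(iii) *if, in addition,* (R3) *holds and $\mathcal P_\Omega\ne\emptyset$, every admissible $f$ has exactly one.*

*Proof.* Take $\mathcal P_0$ from (3.6). Statement (ii) is vacuous if $\mathcal P_\Omega=\emptyset$. If $d=0$, then $f\in\mathcal P_\Omega$ because this set is closed, and (ii) and (iii) are clear. If $d>0$, they follow from Lemmas 4.1 and 4.2. Statement (i) follows from Lemma 3.2 and the case $\Omega_t\equiv\mathbb C$ of (iii). □

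*Remark* 4.1. (a) The subspace $\mathcal P_0$ does not depend on $\{\Omega_t\}$, and no Slater point in $\mathcal P$ is required.

(b) By Lemma 3.3, no nonzero finitely supported measure annihilates $\mathcal P$. Thus, already for $\Omega_t\equiv\mathbb C$, the finite characterization in [5, Theorem 5.1(iv)] fails for every $f\notin\mathcal P$. Lemma 2.1 shows that this failure is unavoidable for infinite-dimensional Chebyshev subspaces.

COROLLARY 4.1. *For a compact Hausdorff space $Q$, the following statements are equivalent:*

(i) *the complex space $C(Q)$ contains a separable Chebyshev subspace of infinite dimension and infinite codimension;*

(ii) *$Q$ is infinite and metrizable.*

*Proof.* Theorem 4.1 with $\mathcal A=\{0\}$ gives (ii)$\Rightarrow$(i). If (i) holds, then $Q$ is infinite, and the subspace separates the points of $Q$ by Lemma 2.1. A countable dense subset of the subspace also separates points, so $Q$ is metrizable. □

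COROLLARY 4.2. *Let $Q$ be the closure of a nonempty bounded open subset of $\mathbb R^N$, and let $\Pi_m$ be the space of polynomials of degree at most $m$ with complex coefficients. There is a single subspace $\mathcal P_0\subseteq C(Q)$, isomorphic to $c_0$, such that $\mathcal P_0+\Pi_m$ has properties* (i)–(iii) *of Theorem* 4.1 *for every $m$.*

*Proof.* The space of all polynomials satisfies (A2). □

COROLLARY 4.3. *Let $Q$ be an infinite compact metric space without isolated points. Then the complex space $C(Q)$ contains an increasing sequence of subspaces with dense union, each having properties* (i)–(iii) *of Theorem* 4.1.

*Proof.* Let $(h_m)$ be a dense sequence in $C(Q)$ whose terms are each constant near $t_\infty$. Put
$$g_m(t)=h_m(t)+2^{-m}\big(|t|/\operatorname{diam}Q\big)^m .$$
The sequence $(g_m)$ is again dense. Near $t_\infty$, a nontrivial linear combination of the $g_m$ is a nonconstant polynomial in $|t|$, and $|t|$ takes infinitely many values there. Hence (A2) holds, and we may take the subspaces $\mathcal P_0+\operatorname{span}\{g_1,\dots,g_m\}$. □

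## 5. Best approximation in real $C(Q)$.

The subspaces of section 4 have unit balls that are equicontinuous off $t_\infty$. We now show that such subspaces have no real counterpart on an interval, a sphere, or a cube. In this section functions and measures are real, and $C_{\mathbb R}(Q)$ denotes the real space.

We use the theorem of Bing [1] and Moise that every locally connected metric continuum has a compatible metric in which any two points are joined by an isometric copy of an interval.

THEOREM 5.1. *Let $Q$ be a locally connected metric continuum and let $D\subseteq Q$ be finite. Let $\mathcal P$ be an infinite-dimensional closed subspace of $C_{\mathbb R}(Q)$ whose unit ball is equicontinuous at each point of $Q\setminus D$. Then $\mathcal P$ is not Chebyshev.*

*Proof.* Give $Q$ a metric as above, and suppose that $\mathcal P$ is Chebyshev. Write $d(f)=\operatorname{dist}(f,\mathcal P)$. The equicontinuity assumption implies that $\mathcal P\neq C_{\mathbb R}(Q)$.

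*Step* 1. Fix a countable base of $Q$. Consider the countably many pairs $K=(K^+,K^-)$ of disjoint sets, each a finite (possibly empty) union of closures of basic sets. We also write $K$ for $K^+\cup K^-$.

Let $M(K)$ be the weak\* compact set of measures $\mu\perp\mathcal P$ of norm one with $\mu^\pm$ carried by $K^\pm$. The set
$$X(K)=\Big\{f:\ \int f\,d\mu=d(f)\ \text{ for some }\mu\in M(K)\Big\}$$
is closed, and it is invariant under positive scaling and under translation by $\mathcal P$. By Baire's theorem, some $f_0\notin\mathcal P$ lies on the boundary of no $X(K)$. Subtracting its best approximation and scaling, we may assume that $\|f_0\|=d(f_0)=1$.

Choose $\mu_0\perp\mathcal P$ with $\|\mu_0\|=\int f_0\,d\mu_0=1$. Then $f_0=\pm1$ on $\operatorname{supp}\mu_0^\pm$. Choose $K$ with $\operatorname{supp}\mu_0^\pm\subseteq\operatorname{int}K^\pm$ and $K\cap D\subseteq\operatorname{supp}\mu_0$, and let $s=\pm1$ on $K^\pm$. Since $f_0\in X(K)$, there is $\delta\in(0,1)$ such that
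$$\|f-f_0\|\le\delta\ \Longrightarrow\ f\in X(K). \tag{5.1}$$

Choose a small $\lambda_0>0$ and a finite $\lambda_0$-net $Z$ of $\operatorname{supp}\mu_0$ containing $K\cap D$. Put $F_\lambda=\{t:\operatorname{dist}(t,Z)\le\lambda\}$. We may assume that
$$\operatorname{supp}\mu_0\subseteq F_{\lambda_0}\subseteq\{t\in K:\ |f_0(t)-s(t)|<\delta\}.$$
By weak\* compactness there is a least $\lambda_*\in[0,\lambda_0]$ for which $F_{\lambda_*}$ carries some $\mu_*\in M(K)$. Lemma 2.1 gives $\lambda_*>0$.

*Step* 2. Take $0<\lambda_1<\lambda_2<\cdots\to\lambda_*$. Let $\chi_k:Q\to[0,1]$ be continuous, equal to $1$ on $F_{\lambda_k}$, and zero off $F_{\lambda_{k+1}}$. Put
$$f_k=\chi_ks+(1-\chi_k)(1-\delta)f_0 .$$
Then $\|f_k\|\le1$ and $\|f_k-f_0\|\le\delta$. Let $y_k$ be the best approximation to $f_k$, and let $d_k=d(f_k)$. We have $\|y_k\|\le2$ and
$$sy_k\ge1-d_k\ge0\quad\text{on } F_{\lambda_k}. \tag{5.2}$$
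Passing to a subsequence, we may assume that $d_k\to d_*\le1$ and that $y_k\to y_*$ locally uniformly on $Q\setminus D$.

By the choice of metric, each point at distance $\lambda_*$ from $Z$ is a limit of points closer to $Z$. Such a point is not in $D$, because $K\cap D\subseteq Z$. Hence (5.2) gives $\liminf_k sy_k\ge1-d_*$ everywhere on $F_{\lambda_*}$. Since $\int sy_k\,d|\mu_*|=0$, Fatou's lemma yields $d_*=1$. In particular,
$$0\le sy_*\le2\quad\text{on } F_{\lambda_*}\setminus D. \tag{5.3}$$

By (5.1), some $\mu_k\in M(K)$ satisfies $\int(f_k-y_k)\,d\mu_k=d_k$. Thus $s(f_k-y_k)=d_k$ on $\operatorname{supp}\mu_k$. By the minimality of $\lambda_*$, this support contains a point $x_k\in K\setminus F_{\lambda_{k+1}}$, and at that point $sy_k\le1-\delta-d_k$.

The points $x_k$ lie in a compact subset of $K\setminus D$, so they have a cluster point $x_*$ in that set with
$$s(x_*)y_*(x_*)\le-\delta. \tag{5.4}$$
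By (5.3), $x_*\notin F_{\lambda_*}$.

*Step* 3. Choose $h\in C_{\mathbb R}(Q)$ with $h=s$ on $F_{\lambda_*}$, $h=0$ near $D\setminus K$, and $h(x_*)=-2s(x_*)$. For $t\notin D$, let $f(t)$ be the point of the interval
$$\big[\tfrac12y_*(t)-1,\ \tfrac12y_*(t)+1\big]$$
nearest to $h(t)$. Put $f=h$ on $D$.

By (5.3) and $|y_*|\le2$, we have $f=h$ on $F_{\lambda_*}$ and near $D\setminus K$. So $f$ is continuous. By (5.4), $|f(x_*)|\ge1+\delta/2$.

On $F_{\lambda_1}$ and near $D\setminus K$, we have $|f-y_k/2|\le1$, by (5.2) and $\|y_k\|\le2$. These sets together form a neighborhood of $D$, and outside it $y_k\to y_*$ uniformly. Therefore $d(f)\le1$. Since $\int f\,d\mu_*=1$, we conclude that $d(f)=1$.

The best approximation $p$ to $f$ is nonzero, because $\|f\|>1$. On the other hand, $\int(f-p)\,d\mu_*=1=\|f-p\|$. Thus $\mu_*$ attains its norm, and $f-p=s=f$ on $\operatorname{supp}\mu_*$. So $p$ vanishes on $\operatorname{supp}\mu_*$, contrary to Lemma 2.1. □

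*Remark* 5.1. Let $Q$ be a nondegenerate locally connected continuum, and consider infinite-dimensional Chebyshev subspaces whose unit balls are equicontinuous off one point. By Theorems 4.1 and 5.1, they always exist over $\mathbb C$ and never exist over $\mathbb R$. Theorem 5.1 does not decide whether $C_{\mathbb R}[0,1]$ contains some other Chebyshev subspace of infinite dimension and codimension. It shows that the unit ball of any such subspace must fail to be equicontinuous at infinitely many points.
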